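# A Square-Root Law for Average State Observers of Noise-Driven Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many clusters are needed for aggregated monitoring to be as accurate as the full-order Kalman filter. We consider a stable positive network with $n$ nodes and $m$ dedicated sensors, in which every node is driven only by independent unit white noise. The network is balanced, meaning that its state matrix has non-positive row and column sums. We prove that $O(\sqrt{mn}/\varepsilon^2)$ clusters, chosen without knowing the sensor locations, allow the whole state to be reconstructed with at most $1+\varepsilon$ times the Kalman mean-square error. An observer with one state per cluster has the same guarantee, at the price of a polylogarithmic factor in the stiffness of the network. A directed cycle shows that the order $\sqrt{mn}$ is optimal. For undirected networks, $O(m\varepsilon^{-1}\log(1/\varepsilon))$ clusters and observer states suffice. Without balance, merging any two unmeasured nodes can increase the error by an unbounded factor.

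## 1 Introduction

An operator of a large network can often afford neither a sensor nor an observer state for each node. Aggregated monitoring responds by grouping the nodes into clusters and reporting one estimated average per cluster. Its value depends on how much accuracy is given up, compared with the best possible use of the same sensors.

### 1.1 Literature review

Exact estimation of prescribed averages is a functional observer problem [2], for which the minimum order with assignable poles is characterized in [3]. Conditions specific to cluster averages appear in [4]. Since they are restrictive, Sadamoto et al. [5] and Niazi, Cheng, Canudas-de-Wit and Scherpen [1] accept an estimation error and treat the clusters as design variables. The method of [5] controls the error without bounding the number of clusters. The method of [1], our starting point, fixes that number and alternates between an observer gain and a greedy clustering. It has no approximation guarantee.

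The situation in clustering-based model reduction is similar [6]. Error bounds, including the recent ones in [7], typically certify a given partition. They do not assert that a good partition with few clusters exists.

Our proofs borrow from other areas. Monotone sums of sorted states were used for consensus systems by Hendrickx and Tsitsiklis [8]. The principle that a Markov chain with few states keeps time poorly is expressed by the theorem of Aldous and Shepp [9]. We view a positive semidefinite stochastic matrix as a fractional clustering, as in the relaxation of Peng and Wei [10] and in the random forest representation of the graph resolvent [11]. We round it by the greedy method of Mettu and Plaxton [12], with a sum-of-radii analysis in the spirit of [13].

### 1.2 Our contribution

For networks driven by spatially white noise, we find the worst-case number of clusters needed to come within a fixed factor $1+\varepsilon$ of the Kalman error.

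| Class of stable positive networks | Number of clusters |
|---|---|
| Undirected and balanced | $\Theta(m)$ |
| Directed and balanced | $\Theta(\sqrt{mn})$ |
| Not balanced | up to $n-m$ |

To our knowledge, these bounds are new. The middle row is the main result. Directed networks can act as delay lines, so a single sensor can reveal many degrees of freedom. We prove a dimension-free inequality for balanced dynamics that limits this effect to the order $\sqrt{mn}$ on every graph and for all edge weights.

We also construct low-order observers. Their order matches the number of clusters in the undirected case, and matches it up to a polylogarithmic factor in the directed case.

### 1.3 Organization of the paper

Section 2 sets up the problem and Section 3 states the results. Section 4 bounds what $m$ sensors can observe. Section 5 constructs the clusters and the observer, Section 6 proves the lower bounds, and Section 7 concludes. Three longer proofs are in the appendices.

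## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_j(\cdot)$ for the $j$-th largest singular value. The letter $c$ denotes positive absolute constants that may change from line to line.

### 2.1 Clustered network system

The node set $\mathcal V$ has $n$ elements in total. It consists of the measured nodes $\mathcal V_1$, with $1\le m=|\mathcal V_1|<n$, and the unmeasured nodes $\mathcal V_2$. Vectors and matrices are split into blocks accordingly. The network system is
$$
d\mathbf x=A\mathbf x\,dt+d\mathbf v,\qquad \mathbf y=C\mathbf x=\mathbf x_1,
$$
where $\mathbf v$ is a standard Brownian motion in $\mathbb R^n$. All processes are taken in steady state.

**Assumption 1.** The matrix $A$ is Metzler and Hurwitz, with $A\mathbf 1\le0$ and $A^\top\mathbf 1\le0$.

We call such a network *balanced*, and *undirected* if also $A=A^\top$. Examples are diffusion networks and flow networks on weight-balanced digraphs, with losses that make them stable.

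Let
$$
\Phi_t=e^{At},\qquad h(t)=\|\Phi_t\|_F^2,\qquad W=\operatorname{Cov}\mathbf x=\int_0^\infty\Phi_t\Phi_t^\top dt .
$$
Under Assumption 1, $\Phi_t$ is non-negative with row and column sums at most one. It is therefore a contraction in $\ell_1$ and $\ell_2$, and $h$ is non-increasing with $h(0)=n$.

The *stiffness* is $\kappa=\|A\|\operatorname{tr}W$. Taking traces in $AW+WA^\top+I=0$ gives $\kappa\ge n/2\ge1$.

### 2.2 Average state observer

A clustering of $\mathcal V_2$ into $k$ non-empty clusters has a characteristic matrix $Q\in\{0,1\}^{(n-m)\times k}$. Clusters are not required to be connected. With $Q^+=(Q^\top Q)^{-1}Q^\top$, the vector of averages is $\mathbf z_{\mathtt a}=Q^+\mathbf x_2$.

An average state observer has one state per cluster:
$$
\dot{\mathbf w}=M\mathbf w+K\mathbf y,\qquad \hat{\mathbf z}_{\mathtt a}=\mathbf w+L\mathbf y, \tag{1}
$$
with $M\in\mathbb R^{k\times k}$ Hurwitz. Its cost is
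$$
\mathbb E\|\mathbf x_2-Q\hat{\mathbf z}_{\mathtt a}\|^2=\mathbb E\|\boldsymbol\sigma\|^2+\mathbb E\|Q\boldsymbol\zeta\|^2, \tag{2}
$$
where $\boldsymbol\sigma=\mathbf x_2-Q\mathbf z_{\mathtt a}$ is the deviation from the averages and $\boldsymbol\zeta=\mathbf z_{\mathtt a}-\hat{\mathbf z}_{\mathtt a}$ is the estimation error.

This setting differs from [1] in three ways. The network is driven by noise instead of a known input. The cost includes $\boldsymbol\sigma$, so the averages must describe their nodes as well as be estimable. Finally, $M$, $K$ and $L$ are chosen freely, whereas [1] derives $M$ and $K$ from $L$.

### 2.3 Problem statement

The best causal estimate and its error are
$$
\hat{\mathbf x}(t)=\mathbb E[\mathbf x(t)\mid\mathbf y(s),\,s\le t],\qquad J_*=\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2 .
$$
By Kalman–Bucy theory [14], $\hat{\mathbf x}_2$ is the output of (1) for singleton clusters and
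$$
L=\Sigma A_{12}^\top,\qquad M=A_{22}-LA_{12},\qquad K=A_{21}-LA_{11}+ML. \tag{3}
$$
Here $\Sigma\succ0$ solves
$$
A_{22}\Sigma+\Sigma A_{22}^\top+I-\Sigma A_{12}^\top A_{12}\Sigma=0, \tag{4}
$$
and $J_*=\operatorname{tr}\Sigma$.

We compare two quantities with $J_*$:

- $\mathcal J(Q)$ is the least cost (2) for the clustering $Q$, over causal estimators of any order.
- $\mathcal J_k$ is the infimum of (2) over clusterings with at most $k$ clusters and observers of the form (1).

For a partition of $\mathcal V$, let $\Pi$ be the orthogonal projection that averages over each of its sets. If $Q$ refines the restriction of this partition to $\mathcal V_2$, orthogonality gives
$$
\mathcal J(Q)=J_*+\mathbb E\|(I-QQ^+)\hat{\mathbf x}_2\|^2\le J_*+\mathbb E\|(I-\Pi)\hat{\mathbf x}\|^2. \tag{5}
$$

## 3 Main Results

Throughout, $0<\varepsilon\le1/2$.

**Theorem 1.** *Let Assumption 1 hold.*

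*(i) There is a partition of $\mathcal V$ into at most $c\sqrt{mn}/\varepsilon^2$ sets, depending only on $A$, $m$ and $\varepsilon$, with the following property. For every choice of $m$ measured nodes, its restriction $Q$ to $\mathcal V_2$ satisfies $\mathcal J(Q)\le(1+\varepsilon)J_*$.*

*(ii) For every choice of $m$ measured nodes, $\mathcal J_k\le(1+\varepsilon)J_*$ whenever*
$$
k\ge c\sqrt{mn}\left(\varepsilon^{-2}+\varepsilon^{-1}\log^{3/2}(\kappa/\varepsilon)\right).
$$

For undirected networks, both $n$ and $\kappa$ disappear.

**Theorem 2.** *Let Assumption 1 hold and $A=A^\top$. For every choice of $m$ measured nodes, $\mathcal J_k\le(1+\varepsilon)J_*$ whenever $k\ge c\,m\,\varepsilon^{-1}\log(1/\varepsilon)$.*

If a directed network admits a good low-order observer of any structure, then few clusters suffice for it too.

**Theorem 3.** *Let Assumption 1 hold and let $r\ge1$ be an integer. There is a partition of $\mathcal V$ into at most $cr/\varepsilon^2$ sets, depending only on $A$, $r$ and $\varepsilon$, with the following property. For every square-integrable random vector $\boldsymbol\eta\in\mathbb R^r$ and every $H\in\mathbb R^{n\times r}$, there is $H'$ with equal rows within each set such that*
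$$
\mathbb E\|\mathbf x(0)-H'\boldsymbol\eta\|^2\le(1+\varepsilon)\,\mathbb E\|\mathbf x(0)-H\boldsymbol\eta\|^2 .
$$

For example, $\boldsymbol\eta$ may collect the state of an observer and the measurements, or the first $r$ principal components of $\mathbf x(0)$.

The next theorem shows that the orders $\sqrt{mn}$ and $m$ are optimal, and that both inequalities in Assumption 1 are needed.

**Theorem 4.** *(i) If $m<n$ divides $n$, there is a balanced directed cycle with $m$ sensors on which every clustering with $k$ clusters satisfies*
$$
\mathcal J(Q)\ge\frac{\sqrt{mn}}{168\,(k+m)}\,J_* .
$$

*(ii) For every $m\ge2$, there is a family of undirected networks along which $\mathcal J(Q)/J_*\to\infty$ for every clustering with fewer than $m$ clusters.*

*(iii) If either inequality in Assumption 1 is dropped, then for every $n\ge4$ there is a family with $m\le2$ along which $\mathcal J(Q)/J_*\to\infty$ for every clustering with fewer than $n-m$ clusters.*

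## 4 What a Few Sensors Can Observe

We split the state into the effects of recent and old disturbances. This section shows that the sensors reveal little of the recent part. The next section shows that the old part is nearly constant on suitable clusters.

### 4.1 Temporal regularity of balanced dynamics

The following inequality says that a pulse cannot be both long-lived and rapidly changing.

**Lemma 5.** *Under Assumption 1, for every coordinate vector $e_j$ and all $t,\delta>0$,*
$$
\|(\Phi_{t+\delta}-\Phi_t)e_j\|^2\le c_0\,\delta/t,\qquad c_0=200^2 .
$$
*Consequently, $\|\Phi_{t+\delta}-\Phi_t\|_F^2\le c_0\,n\delta/t$.*

*Proof.* Let $D_\delta=\Phi_\delta-I$.

*Step 1.* We show that every solution of $\dot z=Az$ satisfies
$$
\|D_\delta z(2t)\|^2\le16\,\|z(t)\|_1\,\|z(t)\|\sqrt{\delta/t}. \tag{6}
$$
Put $\alpha=\|z(t)\|_1$ and $\beta=\|z(t)\|$, and assume $\beta>0$.

Let $z_1^*\ge\dots\ge z_n^*$ be the sorted values of $|z_i|$. Let $S_\ell=z_1^*+\dots+z_\ell^*$, with $S_0=0$. Then
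$$
S_\ell=\max\{u^\top|z|:\ 0\le u\le\mathbf 1,\ \mathbf 1^\top u\le\ell\}.
$$
Each $\Phi_s^\top$ maps the feasible set into itself, so $S_\ell$ is non-increasing in time. Since $z_\ell^*=S_\ell-S_{\ell-1}$, the total variation of $z_\ell^*$ on $[t,\infty)$ is at most $2S_\ell(t)\le2\beta\sqrt\ell$. On the same interval,
$$
z_\ell^*\le\min\{\alpha/\ell,\ \beta/\sqrt\ell\}.
$$

For $\theta>0$, define $\psi(a)=\int_0^a|r|\,1_{\{|r|>\theta\}}\,dr$. The function $z$ is analytic. Hence, off a discrete set of times, the signs of the $z_i$ and a sorting permutation are locally constant. Only ranks $\ell\le\alpha/\theta$ can have $z_\ell^*>\theta$. Therefore
$$
\int_t^\infty\sum_i\Big|\frac{d}{ds}\psi(z_i(s))\Big|\,ds
\le\sum_{\ell\le\alpha/\theta}\frac{\beta}{\sqrt\ell}\cdot2\beta\sqrt\ell
\le\frac{2\alpha\beta^2}{\theta}. \tag{7}
$$

For all real $a,b$,
$$
\tfrac14(a-b)^2\le\Big|\int_b^a|r|\,dr\Big|\le\theta|a-b|+|\psi(a)-\psi(b)| .
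$$
Apply this to $z_i(s+\delta)$ and $z_i(s)$, sum over $i$, and integrate over $s\in[t,2t]$. On that interval, $\|D_\delta z(s)\|$ is non-increasing and $\|D_\delta z(s)\|_1\le2\alpha$. By Fubini's theorem, the terms in $\psi$ contribute at most $\delta$ times (7). Thus
$$
\tfrac t4\|D_\delta z(2t)\|^2\le2t\theta\alpha+2\delta\alpha\beta^2/\theta .
$$
The choice $\theta=\beta\sqrt{\delta/t}$ gives (6).

*Step 2.* Let
$$
\Lambda=\sup_{t,\delta>0}\sqrt{t/\delta}\;\|D_\delta\Phi_te_j\| .
$$
This is finite, because $\|D_\delta\|\le\sqrt{2\delta\|A\|}$ and $\Phi_t$ decays exponentially.

Apply (6), with $t/2$ in place of $t$, to the solution $z(s)=D_\delta\Phi_se_j$. It satisfies $\|z(t/2)\|_1\le2$ and $\|z(t/2)\|\le\Lambda\sqrt{2\delta/t}$. Hence
$$
\|D_\delta^2\Phi_te_j\|^2\le64\Lambda\,\delta/t .
$$
The identity $2D_\delta=D_{2\delta}-D_\delta^2$, familiar from Marchaud's inequality, now gives $2\Lambda\le\sqrt2\Lambda+8\sqrt\Lambda$. So $\Lambda<200$. ∎

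### 4.2 The observable part of recent disturbances

For a square-integrable matrix kernel $g$ with Fourier transform $\hat g$, define
$$
N(g)^2=\frac1{2\pi}\int_{\mathbb R}\sum_{j\le m}s_j(\hat g(\omega))^2\,d\omega .
$$
The integrand is the maximum of $\|\hat g(\omega)\Gamma\|_F^2$ over orthogonal projections $\Gamma$ of rank $m$. Hence $N$ satisfies the triangle inequality, and $N(g)\le\|g\|_{L^2}$.

For $q\ge0$, let $\Phi^q$ be the causal kernel $e^{-qt}\Phi_t$. Let $\mathbf x^q$ be the stationary process obtained by convolving it with $d\mathbf v$. This is the recent part of the state, and its variance is
$$
a(q)=\mathbb E\|\mathbf x^q\|^2=\int_0^\infty e^{-2qt}h(t)\,dt .
$$

**Lemma 6.** *For every choice of $m$ measured nodes,*
$$
\mathbb E\big\|\mathbb E[\mathbf x^q(0)\mid\mathbf y(s),\,s\in\mathbb R]\big\|^2\le N(\Phi^q)^2
\qquad\text{and}\qquad
J_*\ge a(q)-N(\Phi^q)^2 .
$$

*Proof.* Let $R(s)=(sI-A)^{-1}$. Let $\Gamma(\omega)$ be the orthogonal projection onto the range of $(CR(i\omega))^*$, which has rank $m$. The part of $\mathbf x^q$ with transfer matrix $R(q+i\omega)\Gamma(\omega)$ is a linear function of $\mathbf y$. The remaining part is independent of $\mathbf y$. This proves the first inequality.

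Let $F$ be the transfer matrix from $\mathbf y$ to $\hat{\mathbf x}$. The error $\mathbf x-\hat{\mathbf x}$ has a causal kernel with Laplace transform $R-FCR$. Multiplying this kernel by $e^{-qt}$ does not increase its $L^2$ norm, so
$$
J_*\ge\frac1{2\pi}\int\|(R-FCR)(q+i\omega)\|_F^2\,d\omega .
$$
Since $FCR$ has rank at most $m$, the Eckart–Young theorem gives the second inequality. ∎

**Lemma 7.** *Under Assumption 1, $N(\Phi^q)^2\le c_1\sqrt{mn}/q$ for all $q>0$, with an absolute constant $c_1\ge1$.*

*Proof.* First consider $g(s)=\Phi_s1_{[t,2t)}(s)$. Let $b=\delta^{-1}1_{[0,\delta]}$ with $\delta=t\sqrt{m/n}\le t$. Since $\|\hat g(\omega)\|\le t$, Parseval's identity gives
$$
N(b*g)^2\le mt^2\|b\|_{L^2}^2=mt^2/\delta .
$$
For $0\le\theta\le\delta$, the difference $g-g(\cdot-\theta)$ consists of two boundary pieces of length $\theta$ and a middle piece controlled by Lemma 5. Hence
$$
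\|g-g(\cdot-\theta)\|_{L^2}^2\le(2+c_0)n\theta .
$$
Averaging over $\theta$ gives $N(g-b*g)^2\le(2+c_0)n\delta$. By the choice of $\delta$,
$$
N(g)\le c\,(mn)^{1/4}\sqrt t .
$$
Summing over $t=T/2,T/4,\dots$ yields $N(\Phi1_{[0,T)})\le c\,(mn)^{1/4}\sqrt T$.

Finally, $\Phi^q=\int_0^\infty qe^{-qT}\,\Phi1_{[0,T)}\,dT$. The claim follows from the triangle inequality and $\int_0^\infty qe^{-qT}\sqrt T\,dT\le q^{-1/2}$. ∎

## 5 Clustering Algorithm and Observer Design

### 5.1 Algorithm to find the clustering

**Algorithm 1.** The inputs are $X\succeq0$ and $\mu>0$.

1. Write $X$ as the Gram matrix of vectors $f_1,\dots,f_n$, and put $d_{ij}=\|f_i-f_j\|$.
2. For each $i$, let $r_i$ be the least $r>0$ with $r^2\,|\{j:d_{ij}\le r\}|\ge\mu$.
3. Start with the origin as the only center. Scan the nodes by non-decreasing $r_i$, and make $f_i$ a center if all existing centers are farther than $2r_i$ from it.
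4. Assign each node to a nearest center.

**Lemma 8.** *Let Algorithm 1 return $k$ sets with projection $\Pi$. For every symmetric, entrywise non-negative $P\succeq0$ with $P\mathbf 1\le\mathbf 1$,*
$$
\max\{\operatorname{tr}((I-\Pi)X),\ \mu(k-1)\}\le32\operatorname{tr}((I-P)X)+12\mu\operatorname{tr}P .
$$

*Proof.* See Appendix A. ∎

The dynamics of the network supply a suitable $P$.

**Lemma 9.** *Let Assumption 1 hold and $q>0$. With $X=\operatorname{Cov}(\mathbf x-\mathbf x^q)$ and $\mu=\varepsilon^2/q$, Algorithm 1 returns a partition with*
$$
k\le1+164\,q\,a(q)/\varepsilon,\qquad
\mathbb E\|(I-\Pi)(\mathbf x-\mathbf x^q)\|^2\le164\,\varepsilon\,a(q).
$$

*Proof.* Take $\tau=\varepsilon/q$ and $P=\Phi_\tau^\top\Phi_\tau$, which is admissible in Lemma 8. We have $X=\int_0^\infty\gamma(t)\Phi_t\Phi_t^\top dt$ with $\gamma(t)=(1-e^{-qt})^2$. Therefore
$$
\begin{aligned}
\operatorname{tr}((I-P)X)&=\int_0^\infty\gamma(t)\,\big(h(t)-h(t+\tau)\big)\,dt\\
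&=\int_0^\infty\gamma'(s)\int_s^{s+\tau}h(t)\,dt\,ds\\
&\le2q\tau\int_0^\infty e^{-qs}h(s)\,ds\ \le\ 4\varepsilon\,a(q).
\end{aligned}
$$
The last step substitutes $s=2t$ and uses $h(2t)\le h(t)$.

Moreover, $\operatorname{tr}P=h(\tau)\le e^{2\varepsilon}a(q)/\tau$, so $\mu\operatorname{tr}P\le3\varepsilon a(q)$. Lemma 8 gives both bounds. ∎

*Proof of Theorem 1(i) and Theorem 3.* All state vectors below are evaluated at time zero. In each case we choose a number $\rho$ and an orthogonal projection $\mathsf E$ on square-integrable random variables, applied entrywise, such that for all $q>0$,
$$
\mathbb E\|\mathsf E\mathbf x^q\|^2\le\rho/q,\qquad
\mathbb E\|\mathbf x-\mathsf E\mathbf x\|^2\ge a(q)-\rho/q. \tag{8}
$$

For Theorem 1(i), let $\mathsf E$ be the conditional expectation given the past of $\mathbf y$, and let $\rho=c_1\sqrt{mn}$. Then (8) follows from Lemmas 6 and 7.

For Theorem 3, let $\mathsf E$ project onto the span of the entries of $\boldsymbol\eta$, and let $\rho=r/2$. For a centered random vector $\boldsymbol\xi$, the second moment matrix of $\mathsf E\boldsymbol\xi$ has rank at most $r$ and is dominated by $\operatorname{Cov}\boldsymbol\xi$. Its trace is therefore at most the sum of the $r$ largest eigenvalues of $\operatorname{Cov}\boldsymbol\xi$. Now (8) follows from $\operatorname{Cov}\mathbf x^q\preceq I/(2q)$ and $\operatorname{Cov}\mathbf x^q\preceq W$.

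If $\rho/\varepsilon\ge n/2$, use singletons. Otherwise choose $q$ with $q\,a(q)=\rho/\varepsilon$. This is possible because $q\,a(q)$ is continuous, with limits $0$ and $n/2$ at zero and infinity. Lemma 9 gives a partition into at most $1+164\rho/\varepsilon^2$ sets that depends only on $A$, $\rho$ and $\varepsilon$.

Since $\mathsf E$ is a contraction that commutes with $\Pi$, the triangle inequality and (8) give
$$
\mathbb E\|(I-\Pi)\mathsf E\mathbf x\|^2\le(1+\sqrt{164})^2\,\varepsilon\,a(q)\le382\,\varepsilon\,\mathbb E\|\mathbf x-\mathsf E\mathbf x\|^2. \tag{9}
$$
Replace $\varepsilon$ by $\varepsilon/382$. Theorem 1(i) follows from (5). Theorem 3 follows by orthogonality, with $H'\boldsymbol\eta=\Pi\,\mathsf E\mathbf x$. ∎

The construction requires a scalar search for $q$, Lyapunov equations for shifts of $A$, and one greedy pass.

### 5.2 Design of an observer with one state per cluster

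A small partition and a low-order filter can be designed separately and then combined.

**Lemma 10.** *Let a partition of $\mathcal V$ have at most $k$ sets. Let $\tilde{\mathbf x}$ be the output of a stable linear filter of order at most $k$ with input $\mathbf y$. Then*
$$
\mathcal J_k\le\mathbb E\|\mathbf x-\tilde{\mathbf x}\|^2+\mathbb E\|(I-\Pi)\hat{\mathbf x}\|^2 .
$$

*Proof.* If $k\ge n-m$, use (3). Otherwise, refine the restriction of the partition to $\mathcal V_2$ into exactly $k$ clusters. The estimate $Q^+\tilde{\mathbf x}_2$ has cost
$$
\mathcal J(Q)+\mathbb E\|QQ^+(\hat{\mathbf x}_2-\tilde{\mathbf x}_2)\|^2 .
$$
This satisfies the bound, by (5) and $\mathbb E\|\hat{\mathbf x}-\tilde{\mathbf x}\|^2=\mathbb E\|\mathbf x-\tilde{\mathbf x}\|^2-J_*$.

Add stable, unexcited states so that the filter has order exactly $k$. An arbitrarily small perturbation makes its $k\times k$ output matrix invertible. A change of coordinates then gives the form (1). ∎

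**Lemma 11.** *Under Assumption 1, there is a stable linear filter of order at most $c\sqrt{mn}\,\varepsilon^{-1}\log^{3/2}(\kappa/\varepsilon)$ with $\mathbb E\|\mathbf x-\tilde{\mathbf x}\|^2\le(1+2\varepsilon)^2J_*$.*

*Proof.* See Appendix B. ∎

Theorem 1(ii) follows from (9) and Lemmas 10 and 11, after rescaling $\varepsilon$. Theorem 2 is proved in Appendix C.

## 6 Examples Attaining the Bounds

The following examples prove Theorem 4.

### 6.1 A directed cycle

Let $n=m\ell$ and $A=S-(1+n^{-2})I$, where $S$ is the cyclic shift. Measure every $\ell$-th node.

Consider the estimator $\dot{\mathbf w}=A_{22}\mathbf w+A_{21}\mathbf y$. Its error at a node is driven by the noise at fewer than $\ell$ nodes. The kernel from distance $j$ upstream is at most $e^{-t}t^j/j!$. Each node therefore has error variance at most
$$
\sum_{j=0}^{\ell-1}\int_0^\infty\Big(\frac{e^{-t}t^j}{j!}\Big)^2dt
=\sum_{j=0}^{\ell-1}\frac{\binom{2j}{j}}{2\cdot4^j}
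\le\sum_{j=0}^{\ell-1}\frac1{2\sqrt{j+1}}\le\sqrt\ell .
$$
Thus $J_*\le n\sqrt{n/m}$.

Since $A$ is circulant, $W$ has the eigenvalues
$$
\frac1{2n^{-2}+2-2\cos(2\pi j/n)}\ge\frac{n^2}{42j^2},\qquad j=1,\dots,n .
$$
The reconstruction $(\mathbf y,Q\hat{\mathbf z}_{\mathtt a})$ lies in a fixed subspace of dimension $d=k+m$. If $2d\le n$, then
$$
\mathcal J(Q)\ge\sum_{j=d+1}^{2d}s_j(W)\ge\frac{n^2}{168\,d},
$$
which proves (i). If $2d>n$, then (i) follows from $\mathcal J(Q)\ge J_*$.

### 6.2 An undirected network

Take $m$ disjoint pairs of nodes, with edge weight $b$, unit loss at each node, and one sensor per pair. Copying the measured value gives $J_*\le m/(1+2b)$.

The $m$ unmeasured states are independent, and each has variance at least $1/4$. Fewer than $m$ clusters therefore give $\mathcal J(Q)\ge1/4$. Letting $b\to\infty$ proves (ii).

### 6.3 Unbalanced networks

If two nodes $i,j$ share a cluster, then $\mathcal J(Q)\ge\frac12\mathbb E(x_i-x_j)^2$. It suffices to find families in which $J_*\to0$ while all these quantities have positive limits.

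*Column condition only.* Let $A=b(\pi\mathbf 1^\top-I)-I$, where $\pi$ is a positive probability vector with distinct entries. Measure node 1. The total $\xi=\mathbf 1^\top\mathbf x$ has variance $n/2$, and $\mathbb E\|\mathbf x-\pi\xi\|^2\to0$ as $b\to\infty$. The estimator $\pi y/\pi_1$ shows that $J_*\to0$, whereas $\mathbb E(x_i-x_j)^2\to n(\pi_i-\pi_j)^2/2$.

*Row condition only.* Measure nodes 1 and 2, with drifts $-x_1$ and $-x_2$. Give node $i>2$ the drift $b(\theta_ix_1+(1-\theta_i)x_2-x_i)$, with distinct $\theta_i\in[0,1]$. Then $J_*\le n/(2b)$, whereas $\mathbb E(x_i-x_j)^2\to(\theta_i-\theta_j)^2$ as $b\to\infty$. This proves (iii). ∎

## 7 Concluding Remarks

For balanced networks driven by spatially white noise, the order $\sqrt{mn}$ is sufficient, and in the worst case necessary, for the number of clusters that matches the Kalman filter within a fixed factor. For undirected networks the order is $m$. The difference comes from transport, whose effect is limited by Lemma 5.

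Several questions remain open. We have not shown that the dependence on $\varepsilon$ is optimal, or that the logarithm in Theorem 1(ii) is needed. Our guarantees do not cover the single-gain parametrization of [1]. For unbalanced networks, Theorem 4(iii) rules out a general guarantee for plain averages, but suitably weighted averages may still admit one.

## Appendix A: Proof of Lemma 8

Put $\rho_i=\min\{r_i,\|f_i\|\}$. Inclusion of balls gives $r_i\le r_j+d_{ij}$. Together with the minimality of $r_i$, this yields
$$
|\rho_i-\rho_j|\le d_{ij},\qquad \rho_i^2\,|\{j:d_{ij}<\rho_i\}|\le\mu. \tag{10}
$$
With $p_i=1-\sum_jP_{ij}\ge0$, we have
$$
\mathcal E:=\operatorname{tr}((I-P)X)=\tfrac12\sum_{i,j}P_{ij}d_{ij}^2+\sum_ip_i\|f_i\|^2 .
$$

*The sum of squared radii.* Write $\sum_i\rho_i^2=\sum_ip_i\rho_i^2+\sum_{i,j}P_{ij}\rho_i^2$. Call $(i,j)$ *near* if $d_{ij}<\rho_i/2$. The first sum and the pairs that are not near contribute at most $8\mathcal E$ together.

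For near pairs, use $P_{ij}\le(P_{ii}+P_{jj})/2$. For fixed $i$, the sum of $\rho_i^2$ over near pairs is at most $\mu$ by (10). For fixed $j$, a near pair has $\rho_i<2\rho_j$ and $d_{ij}<\rho_j$, so the sum is at most $4\mu$. Hence
$$
\sum_i\rho_i^2\le8\mathcal E+3\mu\operatorname{tr}P. \tag{11}
$$

*The cost.* Every $f_i$ lies within $\min\{2r_i,\|f_i\|\}\le2\rho_i$ of a center. Replacing centers by cluster means does not increase the sum of squared distances. Thus $\operatorname{tr}((I-\Pi)X)\le4\sum_i\rho_i^2$.

*The number of centers.* By the selection rule, the balls $B_i=\{j:d_{ij}\le r_i\}$ of the selected nodes are disjoint. Let $i$ be selected and $j\in B_i$. Then $\|f_j\|>r_i$, because the origin is a center.

If $r_j<r_i/2$, node $j$ was scanned before $i$. There was then already a center within $2r_j+r_i<2r_i$ of $f_i$, a contradiction. So $\rho_j\ge r_i/2$, and each selected ball contributes at least $\mu/4$ to $\sum_j\rho_j^2$. Thus $\mu(k-1)\le4\sum_i\rho_i^2$, and (11) completes the proof. ∎

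## Appendix B: Proof of Lemma 11

Rescaling time preserves $\kappa$ and all error ratios, so assume $\|A\|=1$. Then $J_*\le\operatorname{tr}W=\int_0^\infty h=\kappa$.

*Step 1: the measurements can be low-pass filtered.* For $\theta>0$,
$$
\mathbb E\|\mathbf x(\theta)-\mathbf x(0)\|^2=\int_0^\theta h(t)\,dt+\int_0^\infty\|\Phi_{t+\theta}-\Phi_t\|_F^2\,dt .
$$
The last integrand is at most $2n\theta$ on $[0,1]$. By Lemma 5, it is at most $c_0n\theta/t$ on $[1,\kappa]$. On $[\kappa,\infty)$, factor out $\Phi_{t/2}$ and use $\|\Phi_{t/2}\|^2\le h(t/2)\le2\kappa/t$ to get the bound $4c_0\kappa n\theta/t^2$. Hence, for an absolute constant $c_2$,
$$
\mathbb E\|\mathbf x(\theta)-\mathbf x(0)\|^2\le c_2\,n\theta\log(2\kappa).
$$

Set $\delta=\varepsilon^2J_*/(c_2n\log(2\kappa))$ and $\varphi(s)=(1+\delta s/p)^{-p}$, with a positive integer $p$ chosen below. The impulse response of $\varphi$ is a probability density with mean $\delta$. Write
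$$
\mathbf x_2-\varphi\hat{\mathbf x}_2=(\mathbf x_2-\varphi\mathbf x_2)+\varphi(\mathbf x_2-\hat{\mathbf x}_2).
$$
Jensen's inequality, applied to each term, gives
$$
\big(\mathbb E\|\mathbf x_2-\varphi\hat{\mathbf x}_2\|^2\big)^{1/2}\le(1+\varepsilon)\sqrt{J_*}. \tag{12}
$$
It remains to approximate $G(s)=(L+(sI-M)^{-1}K)\varphi(s)$, with the matrices (3).

*Step 2: the Kalman filter forgets most directions quickly.* Testing (4) on a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$ gives $1\le2\lambda+\lambda^2$. Thus $I/3\preceq\Sigma\preceq\kappa I$. In particular, $J_*\ge1/3$ and $\|K\|\le c\kappa^2$.

By (4), the matrix $\tilde M=\Sigma^{-1/2}M\Sigma^{1/2}$ satisfies $\tilde M+\tilde M^\top\preceq-\Sigma^{-1}$. Let $Y(t)=e^{\tilde Mt}Y_0$, where $Y_0$ has $j$ orthonormal columns. The derivative of $\log\det(Y^\top Y)$ is the trace of $\tilde M+\tilde M^\top$ compressed to the range of $Y$. It is therefore at most $-\sum_{i\le j}s_i(\Sigma)^{-1}\le-j^2/J_*$. Maximizing over $Y_0$ bounds the product of the $j$ largest singular values of $e^{\tilde Mt}$, and so
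$$
s_j(e^{Mt})\le\sqrt{3\kappa}\;e^{-tj/(2J_*)}. \tag{13}
$$

*Step 3: the Hankel operator of $G$ has low numerical rank.* Call an operator *negligible* if its norm is at most $c\kappa^c2^{-p/2}$. Let $u\in L^2$ be supported on negative times, and let $\bar u=\varphi u$, so that $\|\bar u\|_{L^2}\le\|u\|_{L^2}$.

At positive times, $\bar u$ is determined by the $mp$ states of $\varphi$ at time zero. This part of $\bar u$ contributes rank at most $mp$ to the map from $u$ to the future output of $G$.

The past of $\bar u$ contributes $e^{Mt}\mathbf w(0)$. Fix a positive integer $j$ and put $t_0=pJ_*/j$. Then
$$
\mathbf w(0)=\int_0^{t_0}e^{Mt}K\bar u(-t)\,dt+e^{Mt_0}\int_0^\infty e^{Mt}K\bar u(-t_0-t)\,dt .
$$
By (13) with index 1, both integral operators have norm at most $c\kappa^c$. The same holds for the map $\mathbf w\mapsto e^{Mt}\mathbf w$ into $L^2(0,\infty)$. By (13) with index $j$, the second term differs negligibly from an operator of rank at most $j$.

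For the first term, let $\Omega=p/\delta$. The frequencies $|\omega|>\Omega$ of $\bar u$ have norm at most $2^{-p/2}\|u\|_{L^2}$. The remaining part of $\bar u$ has its $b$-th derivative bounded by $\Omega^{b+1/2}\|u\|_{L^2}$.

Take $b=\lceil2e\Omega t_0\rceil+p$, and replace this part by its Taylor polynomial of degree $b-1$ at zero. The error in $L^2(-t_0,0)$ is at most
$$
\sqrt{\Omega t_0}\,(e\Omega t_0/b)^b\,\|u\|_{L^2}\le\sqrt b\,2^{-b}\|u\|_{L^2}\le2^{-p/2}\|u\|_{L^2}.
$$
These vector polynomials form a space of dimension $mb$. Altogether, the Hankel operator differs negligibly from one of rank at most $d=mp+j+mb$.

*Step 4: truncation.* A stable rational system with Hankel singular values $\sigma_i$ has a stable approximant of order at most $d$ with $\mathcal H_\infty$ error at most $2\sum_{i>d}\sigma_i$ [15]. The order of $G$ is at most $n+mp\le4\kappa p$, so we obtain $G_d$ with
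$$
\|G-G_d\|_\infty\le c\,p\,\kappa^c2^{-p/2}.
$$
For $p=\lceil c\log(\kappa/\varepsilon)\rceil$ with a large enough constant, this is at most $\varepsilon\sqrt{J_*/\kappa}$. Since $\mathbb E\|\mathbf y\|^2\le\kappa$, (12) shows that $\tilde{\mathbf x}=(\mathbf y,G_d\mathbf y)$ has the required error.

Finally, $\Omega t_0\le cp^3n/(\varepsilon^2j)$. The choice $j=\lceil\sqrt{mn}\,p^{3/2}/\varepsilon\rceil$ gives $d\le c\sqrt{mn}\,p^{3/2}/\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

Let $-A$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_j$. Lemma 6 with $q=0$ gives
$$
\sum_{j>m}\lambda_j^{-1}\le2J_* . \tag{14}
$$
Fix $\beta\ge2$ and put $\theta=m/J_*$ and $q=\beta\theta$. The matrix $P=q(qI-A)^{-1}=\int_0^\infty qe^{-qt}\Phi_t\,dt$ is admissible in Lemma 8. By (14), both $\operatorname{tr}P$ and the number of $\lambda_j\le q$ are at most $(1+2\beta)m$.

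Let $X=\operatorname{Cov}\hat{\mathbf x}$, $w_j=u_j^\top Xu_j$, and
$$
\Delta=\operatorname{tr}((I-P)X)=\sum_j\frac{\lambda_jw_j}{q+\lambda_j}.
$$

*Step 1: a bound on $\Delta$.* With $\Gamma$ as in the proof of Lemma 6, put $\gamma_j=u_j^\top\Gamma u_j\in[0,1]$, so that $\sum_j\gamma_j(\omega)=m$. A causal estimate has no more variance than the estimate from the whole record. Hence
$$
w_j\le\frac1{2\pi}\int\frac{\gamma_j(\omega)}{\omega^2+\lambda_j^2}\,d\omega .
$$
By (14), at most $3m$ modes have $\lambda_j\le\theta$. Each contributes at most $1/(2q)$ to $\Delta$. The other modes contribute at most
$$
\frac m{2\pi}\int\min\Big\{\frac1{q\theta},\frac1{2q|\omega|},\frac1{\omega^2}\Big\}\,d\omega\le\frac m{\pi q}\Big(2+\tfrac12\log\beta\Big).
$$
Therefore $\Delta\le\bar\Delta:=J_*(3+\log\beta)/\beta$.

*Step 2: the clustering.* Apply Lemma 8 with $\mu=\bar\Delta/((1+2\beta)m)$. It gives at most $1+44(1+2\beta)m$ sets with $\mathbb E\|(I-\Pi)\hat{\mathbf x}\|^2\le44\bar\Delta$.

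*Step 3: the filter.* Call a mode *slow* if $\lambda_j\le q$ and *fast* otherwise. Split $\Delta=\Delta_s+\Delta_f$ accordingly. Let $\boldsymbol\xi$ collect the slow coordinates of $\mathbf x$, and let $\hat{\boldsymbol\xi}=F_s\mathbf y$ collect those of $\hat{\mathbf x}$.

The fast part of $\mathbf y$ is independent of $\boldsymbol\xi$. Its spectral density
$$
S(\omega)=\sum_{\lambda_j>q}\frac{Cu_ju_j^\top C^\top}{\omega^2+\lambda_j^2}
$$
satisfies
$$
S(\omega)\preceq S(0)\preceq(1+\omega^2/q^2)\,S(\omega). \tag{15}
$$

Form a design model by replacing this fast part with independent white noise of intensity $S(0)+\nu I$, where $\nu>0$. The Kalman–Bucy filter for $\boldsymbol\xi$ in this model has order at most $(1+2\beta)m$. By (15), its true error is at most its design error. By optimality, its design error is at most that of $\varphi F_s$, where $\varphi(s)=q/(s+q)$.

To bound the latter, note that $\mathbb E[\hat{\mathbf x}(t)\mid\mathbf y(s),\,s\le0]=\Phi_t\hat{\mathbf x}(0)$ for $t\ge0$. Thus $u_j^\top\hat{\mathbf x}$ has autocovariance $w_je^{-\lambda_j|t|}$, which gives
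$$
\mathbb E\|(1-\varphi)\hat{\boldsymbol\xi}\|^2=\Delta_s .
$$
By orthogonality, the true error of $\varphi F_s$ is $\mathbb E\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|^2+\Delta_s$.

Its design error exceeds this by at most $\Delta_s+O(\nu)$. This follows from (15), the identity $(\omega^2/q^2)|\varphi(i\omega)|^2=|1-\varphi(i\omega)|^2$, and the fact that $S$ is dominated by the spectral density of $\mathbf y$.

Estimate the fast modes by zero. Compared with $\hat{\mathbf x}$, this adds $\sum_{\lambda_j>q}w_j\le2\Delta_f$ to the error. The resulting filter satisfies
$$
\mathbb E\|\mathbf x-\tilde{\mathbf x}\|^2\le J_*+2\bar\Delta+O(\nu).
$$
Apply Lemma 10 and let $\nu\to0$. We obtain $\mathcal J_k\le J_*+46\bar\Delta$ for $k\ge1+44(1+2\beta)m$. The choice $\beta=c\,\varepsilon^{-1}\log(1/\varepsilon)$ proves the theorem. ∎
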